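\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\sgn}{\mathrm{sgn}}
\allowdisplaybreaks

\title{Stein's method for distributions with an affine Stein kernel:\\ a classification in every dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Up to affine maps, the only nondegenerate laws on the line with an affine Stein kernel are the normal and gamma laws. We determine all integrable laws on $\R^n$, not carried by a hyperplane, that have an affine Stein kernel. The kernel need not be symmetric or positive, and the law need not have a density. These laws are exactly the invertible affine images of generalized Bartlett products, formed from independent normal and chi variables in a triangular algebra of Vinberg's type. They are also exactly the laws whose small exponential tilts exist and are affine images of the law itself. For the whole class, we obtain a Stein characterization, solve the Stein equation on the entire space for test functions whose Fourier transform has a finite third absolute moment, and bound the Wasserstein distance to normality after standardization.

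\medskip
\noindent\textbf{Keywords:} Stein's method; Stein kernel; Wishart distribution; Bartlett decomposition; homogeneous cone; exponential family.

\noindent\textbf{MSC2020:} 62E10; 60E05; 60F05; 62H05.
\end{abstract}

\section{Introduction}\label{sec:intro}

Stein's method \citep{s72} measures the distance from a random variable to a target law by the extent to which the variable violates an integration by parts formula for the target. A convenient form of such a formula is
\begin{equation}\label{eq:kernel}
\EE[(X-m)f(X)]=\EE[\tau(X)\nabla f(X)],
\end{equation}
where $m=\EE[X]$ and the matrix-valued function $\tau$ is called a Stein kernel. On the line, it is classical that constant kernels correspond to the normal laws, the other affine kernels to the gamma laws, and quadratic kernels to the Pearson family; see \citep{DZ91,s86}. In higher dimensions, there are general existence theorems and constructions \citep{CFP19,F19,MRRS23}, but the resulting kernels are seldom explicit.

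Explicit identities underlie the recent development of Stein's method for the matrix normal \citep{GOR26}, Wishart \citep{BGORS26} and symmetric matrix normal (SN) \citep{GO26} distributions. In the last of these papers, Gaunt and Ouimet bound the Wasserstein distance between a Wishart law and an SN law by subtracting two diffusion generators with the same drift. The second-order coefficients of these generators are Stein kernels. The SN kernel is constant, and the kernel of the Wishart law with scale $\Sigma$ is, at the point $S$, the map $V\mapsto SV\Sigma+\Sigma VS$. Both are affine in $S$, which reduces the comparison to a second moment computation. It is natural to ask how far this mechanism reaches: which multivariate or matrix-variate laws have an affine Stein kernel?

In this paper, we answer that question in every dimension. Theorem~\ref{thm:main} states that an integrable law, not carried by a hyperplane, has an affine Stein kernel if and only if it is an invertible affine image of what we call a Bartlett distribution. Informally, this is the law of $\mathfrak{T}\mathfrak{T}^{\top}$ with its first and last diagonal entries removed, where $\mathfrak{T}$ is a generalized lower triangular matrix with independent normal and chi entries and with first entry $1$. The class contains the normal laws and the Wishart and Riesz laws on homogeneous cones, singular or not. It also contains laws that are not products of these, already in dimension two. Every Bartlett distribution has a canonical affine kernel. We solve the associated Stein equation for test functions with an integrability condition on the Fourier transform, and we give a normal approximation bound for the standardized law.

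The same theorem classifies the nondegenerate natural exponential families in which all members with parameter in some open set are affine images of one another. This question belongs to the theory of exponential transformation models \citep{BBJJ82}, whose one-parameter case goes back to \citep{Fe62}. The closest multivariate results that we know prescribe the group in advance: Letac \citep{L89} characterized the Wishart families by invariance under congruences, and Ishi and Ko{\l}odziejek \citep{IK19} characterized the Riesz families on a given homogeneous cone by invariance under its triangular group. Here neither a cone nor a group is given.

The geometry behind the proof is due to Vinberg \citep{V63} for homogeneous cones and to Shima \citep{Sh80} for homogeneous Hessian domains; see also Ishi's matrix realization of the latter \citep{I17}. We borrow their reduction to a triangular group. We then derive the form of their structure theory that we need directly from identities for third moments. It remains to decide which of these geometric objects come from probability laws, and to identify the laws. For Riesz distributions on cones, this was done by Gindikin \citep{Gi75} and Ishi \citep{I00}, and Bartlett decompositions appear in \citep{GI14}. We treat the general case by a convolution argument. Apart from textbook facts, the classification relies only on the decomposition of a real algebraic group into a compact and a triangular factor.

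Section~\ref{sec:definitions} defines the Bartlett distributions. Section~\ref{sec:theory} states the classification and the solution of the Stein equation, and Section~\ref{sec:normal} states the normal approximation bound. All proofs are given in Section~\ref{sec:proofs}.

\section{Definitions and notation}\label{sec:definitions}

Write $[r]=\{1,\ldots,r\}$, and let $\langle\cdot,\cdot\rangle$ be the inner product of $\R^n$. The Euclidean and spectral norms are denoted by $\|\cdot\|_2$, and the Frobenius inner product and norm by $\langle\cdot,\cdot\rangle_F$ and $\|\cdot\|_F$. The derivative of $f$ at $x$ in the direction $v$ is $Df(x)[v]$. A law is \emph{nondegenerate} if it is not carried by an affine hyperplane.

A \emph{Stein kernel} of an integrable random vector $X$ with mean $m$ is a matrix-valued function $\tau$ such that $\tau(X)$ is integrable and \eqref{eq:kernel} holds for all $f\in C_c^\infty(\R^n)$. By truncation and mollification, \eqref{eq:kernel} then holds for all bounded $C^1$ functions with bounded gradient. We always mean this first-order identity, and not the weaker second-order identity obtained by testing against gradient fields only. The kernel is \emph{affine} if its entries are polynomials of degree at most one. If $A$ is invertible, then $AX+b$ has the kernel $y\mapsto A\tau(A^{-1}(y-b))A^{\top}$, so the existence of an affine kernel is an affine invariant.

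Let $r\geq0$, and consider a finite-dimensional Euclidean space, with inner product $(\cdot,\cdot)$ and norm $|\cdot|$, that has an orthogonal decomposition
\[
\TT=\bigoplus_{0\leq j\leq k\leq r+1}\TT_{kj},\qquad \TT_{kk}=\R c_k,\quad |c_k|=1,\qquad n_{kj}=\dim\TT_{kj}.
\]
The block $\TT_{kj}$ lies in row $k$ and column $j$. Off-diagonal blocks may be zero. The components of $v\in\TT$ are written $v_{kj}$, and $v_{kk}$ is identified with a real number. Suppose that $\TT$ has a bilinear product with the pattern of lower triangular matrices:
\begin{equation}\label{eq:pattern}
\TT_{lk}\TT_{kj}\subseteq\TT_{lj},\qquad \TT_{lk'}\TT_{kj}=\{0\}\ \ (k'\neq k),\qquad c_kv=vc_j=v\ \ (v\in\TT_{kj}).
\end{equation}
For $w\in\TT_{lk}$ and $v\in\TT_{lj}$ with $j\leq k$, define $w^*v\in\TT_{kj}$ by
\[
(w^*v,u)=(v,wu),\qquad u\in\TT_{kj}.
\]
In particular, $w^*v=(v,w)c_k$ when $j=k$. Set $w\star v=v\star w=w^*v$ for such pairs, set $w\star v=0$ for elements of different rows, and extend $\star$ bilinearly.

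\begin{definition}[Triangular algebra]\label{def:algebra}
We call $\TT$ a triangular algebra of rank $r$ if
\begin{itemize}
\item[(T1)] the product is associative;
\item[(T2)] $|wv|=|w|\,|v|$ for $w\in\TT_{lk}$ and $v\in\TT_{kj}$;
\item[(T3)] $w^*(vu)=(w^*v)u$ for $w\in\TT_{lk}$, $v\in\TT_{lj}$ and $u\in\TT_{ji}$, where $i<j<k<l$.
\end{itemize}
\end{definition}

Up to normalization and indexing, the off-diagonal parts of these algebras are the $N$-algebras by which Vinberg \citep{V63} described homogeneous cones. Let
\[
\UU=\{v\in\TT:v_{00}=v_{r+1,r+1}=0\},
\]
let $\Pi$ be the orthogonal projection onto $\UU$, and put
\begin{equation}\label{eq:Lambda}
\Lambda_vw=wv+w\star v\in\UU\oplus\R c_0,\qquad v\in\UU,\quad w\in\UU\oplus\R c_0.
\end{equation}

\begin{definition}[Bartlett distribution]\label{def:Bartlett}
Let $\TT$ be a triangular algebra of rank $r$ and let $\nu\in[0,\infty)^r$. Call column $j$ \emph{active} if $j=0$, or if $j\in[r]$ and $\nu_j>0$. Set $\alpha_0=1$, and assume that the numbers
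\begin{equation}\label{eq:alpha}
\alpha_k=\nu_k+\sum_{j<k,\ j\text{ active}}n_{kj},\qquad k\in[r],
\end{equation}
are positive. Let $\mathfrak{T}\in\TT$ have independent components, as follows. Columns that are not active vanish. In an active column $j$, each $\mathfrak{T}_{kj}$ with $k>j$ is standard normal in $\TT_{kj}$, while $\mathfrak{T}_{00}=1$ and, for $j\geq1$, $\mathfrak{T}_{jj}$ has the chi distribution with $\nu_j$ degrees of freedom. The Bartlett distribution $\BB(\TT,\nu)$ is the law of the random element $\mathfrak{B}\in\UU$ given by
\[
(\mathfrak{B},v)=(v\mathfrak{T},\mathfrak{T}),\qquad v\in\UU.
\]
\end{definition}

In components, for $k\in[r]$ and for $v\in\TT_{lj}$ with $j<l$,
\begin{equation}\label{eq:components}
\mathfrak{B}_{kk}=\sum_{i\leq k}|\mathfrak{T}_{ki}|^2,\qquad
(\mathfrak{B}_{lj},v)=\mathfrak{T}_{jj}(\mathfrak{T}_{lj},v)+\sum_{i<j}(\mathfrak{T}_{li},v\mathfrak{T}_{ji}).
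\end{equation}

\begin{remark}\label{rem:examples}
Rank $0$ gives the standard normal law on $\TT_{10}$, whose affine images include the matrix normal and SN laws. Next, let $r=d$, take $\TT_{kj}=\R$ with ordinary multiplication for $1\leq j<k\leq d$, and let the other off-diagonal blocks vanish. Then $\mathfrak{B}$ is the lower triangle of $\mathfrak{T}\mathfrak{T}^{\top}$ on the indices in $[d]$. The choice $\nu_k=\max(\alpha-k+1,0)$ gives the Wishart law $\mathcal{W}_d(\alpha,I_d)$, for $\alpha>d-1$ or $\alpha\in[d-1]$, and $\alpha_k=\alpha$ for $k\in[d]$. More generally, if the off-diagonal blocks of column $0$ and row $r+1$ vanish, one obtains the Wishart and Riesz laws on homogeneous cones \citep{AW04,GI14}.

These two borders produce further laws. If $\mathfrak{G}$ and $\mathfrak{H}$ are independent standard Gaussian matrices of sizes $d\times N$ and $q\times N$, then adjoining $\TT_{k0}=\R$, $k\in[d]$, to the Wishart example gives $(N^{-1/2}\mathfrak{G}\mathbf{1},\mathfrak{G}\mathfrak{G}^{\top})$, where $\mathbf{1}$ is the vector of ones. Adjoining $\TT_{d+1,j}=\R^q$, $j\in[d]$, instead gives the regression statistics $(\mathfrak{G}\mathfrak{G}^{\top},\mathfrak{H}\mathfrak{G}^{\top})$.
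\end{remark}

\section{Stein's method for distributions with an affine kernel}\label{sec:theory}

The \emph{canonical kernel} of a triangular algebra is the affine function $\tau_{\TT}$ defined by
\begin{equation}\label{eq:canonical}
(v,\tau_{\TT}(x)w)=(x+c_0,\Lambda_vw),\qquad x,v,w\in\UU.
\end{equation}

\begin{proposition}[Stein identity]\label{prop:identity}
The law $\BB(\TT,\nu)$ has mean $m=\sum_{k=1}^r\alpha_kc_k$ and Stein kernel $\tau_{\TT}$. Distinct blocks are uncorrelated, $\Var(\mathfrak{B}_{kk})=2\alpha_k$, and for $j<k$ the covariance of $\mathfrak{B}_{kj}$ is $\alpha_j$ times the identity. In particular, the law is nondegenerate.
\end{proposition}

\begin{proposition}[Stein characterization]\label{prop:characterization}
Let $\TT$ be a triangular algebra of rank $r$, let $\alpha_1,\ldots,\alpha_r$ be arbitrary positive numbers, and put $m=\sum_{k=1}^r\alpha_kc_k$. An integrable random element $Y\in\UU$ has mean $m$ and Stein kernel $\tau_{\TT}$ if and only if \eqref{eq:alpha} holds for some $\nu\in[0,\infty)^r$ and $Y\sim\BB(\TT,\nu)$.
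\end{proposition}

Our main result says that there are no other examples. For a law $\mu$ on $\R^n$, let $\mu_\theta$ be the probability measure proportional to $e^{\langle\theta,x\rangle}\mu(\rd x)$, when it exists.

\begin{theorem}[Classification]\label{thm:main}
Let $\mu$ be a nondegenerate law on $\R^n$ with a finite first moment. The following are equivalent.
\begin{itemize}
\item[\textup{(i)}] The law $\mu$ has an affine Stein kernel.
\item[\textup{(ii)}] For every $\theta$ in a neighborhood of $0$, the tilt $\mu_\theta$ exists and is an affine image of $\mu$.
\item[\textup{(iii)}] The law $\mu$ is the image of a Bartlett distribution under an invertible affine map.
\end{itemize}
\end{theorem}

\begin{remark}\label{rem:plane}
Since $n=r+\sum_{j<k}n_{kj}$, small dimensions can be listed by inspection. For $n=1$, one recovers the normal and gamma laws. For $n=2$, there are five types:
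\[
(G,G'),\qquad(G,\chi_\nu^2),\qquad(\chi_\nu^2,\widetilde{\chi}_{\nu'}^{\,2}),\qquad(\chi_\nu^2,\chi_\nu G),\qquad(G,G^2+\chi_\nu^2).
\]
Here $G,G'$ are standard normal, $\chi_\nu,\widetilde{\chi}_{\nu'}$ are chi variables, all four are independent, and $\nu,\nu'>0$, except that $\nu=0$ is allowed in the last type. The canonical kernels of the last two types are not symmetric:
\[
\begin{pmatrix}2x_1&x_2\\0&x_1\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}1&2x_1\\x_1&2x_2\end{pmatrix}.
\]
\end{remark}

We next solve the Stein equation. For a vector field $F:\UU\to\UU$ with Jacobian matrix $DF$, the Stein operator of $\BB(\TT,\nu)$ is
\[
\mathcal{A}F(x)=\langle\tau_{\TT}(x),DF(x)\rangle_F-(x-m,F(x)).
\]
The symmetric part of $\tau_{\TT}$ can be indefinite on the support, as in the first matrix above, so this operator does not generally provide a diffusion semigroup. We use characteristic functions instead, an idea that goes back to Tikhomirov \citep{T80}; see also \citep{AMPS17}. For $h(x)=\int e^{\ii(\omega,x)}\widehat h(\rd\omega)$, where $\widehat h$ is a finite complex measure on $\UU$, write
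\[
[h]_q=\int(1+|\omega|)^q\,|\widehat h|(\rd\omega).
\]
All these quantities are finite when $h$ is a Schwartz function.

\begin{theorem}[Solution and regularity]\label{thm:solution}
Let $\mathfrak{B}\sim\BB(\TT,\nu)$ and $n=\dim\UU$. Let $h:\UU\to\R$ satisfy $[h]_{q+2}<\infty$ for an integer $q\geq1$. There is a $C^q$ vector field $F_h$ such that
\begin{equation}\label{eq:Stein.equation}
\mathcal{A}F_h(x)=h(x)-\EE[h(\mathfrak{B})],\qquad x\in\UU,
\end{equation}
and whose derivatives satisfy, in operator norm,
\begin{equation}\label{eq:factors}
\sup_{x\in\UU}\|D^pF_h(x)\|\leq C_n[h]_{p+2},\qquad 0\leq p\leq q.
\end{equation}
Consequently, for any integrable $W\in\UU$ with a Stein kernel $\tau_W$,
\begin{equation}\label{eq:comparison}
\big|\EE[h(W)]-\EE[h(\mathfrak{B})]\big|\leq C_n[h]_3\Big\{|\EE[W]-m|+\EE\|\tau_W(W)-\tau_{\TT}(W)\|_F\Big\}.
\end{equation}
The constant $C_n$ depends only on $n$.
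\end{theorem}

The estimates are uniform in $\nu$ and cover singular targets, such as Wishart laws of deficient rank. The approximating variable $W$ may take values outside the support of the target.

\section{A normal approximation to the Bartlett distributions}\label{sec:normal}

The comparison of a Wishart law with an SN law in \citep{GO26} has a counterpart for every law in Theorem~\ref{thm:main}. Let $d_{\mathrm{W},2}$ denote the quadratic Wasserstein distance, which dominates the Wasserstein distance $d_{\mathrm{W}}$ defined by Lipschitz test functions.

\begin{proposition}[Wasserstein normal approximation]\label{prop:normal}
Let $\mathfrak{B}\sim\BB(\TT,\nu)$ have covariance $\Omega$, and let $\mathfrak{Z}$ be standard normal in $\UU$. Put $a_k=\sum_{j<k}n_{kj}$ and $b_k=\sum_{l>k}n_{lk}$. Then
\begin{equation}\label{eq:normal}
d_{\mathrm{W},2}\big(\Omega^{-1/2}(\mathfrak{B}-m),\mathfrak{Z}\big)^2\leq3\sum_{k=1}^r\frac{(a_k+1)(b_k+1)}{\alpha_k}.
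\end{equation}
\end{proposition}

\begin{remark}
For $\mathfrak{W}\sim\mathcal{W}_d(\alpha,\Sigma)$, we have $a_k=k-1$, $b_k=d-k$ and $\alpha_k=\alpha$. Undoing the standardization multiplies Frobenius distances by at most $\sqrt2\,\|\Sigma\|_2$. Hence $(\mathfrak{W}-\alpha\Sigma)/\sqrt\alpha$ is within
\[
\|\Sigma\|_2\sqrt{d(d+1)(d+2)/\alpha}
\]
of the centered SN law with the same covariance. For $\Sigma=I_d$, the bound of \citep{GO26} has order $d^{5/2}\alpha^{-1/2}$. The order $d^{3/2}\alpha^{-1/2}$ is already known for integer $\alpha$; see \citep{NZ22} and the related bounds in \citep{M22}. The point of \eqref{eq:normal} is that one formula covers the whole class.
\end{remark}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Proposition~\ref{prop:identity}}

We first show that, for $v,w\in\UU$ and every $T\in\TT$,
\begin{equation}\label{eq:closure}
\frac{\rd}{\rd s}\Big|_{s=0}\big(w(T+svT),T+svT\big)=\big((\Lambda_vw)T,T\big).
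\end{equation}
By (T1), the left-hand side is $((wv)T,T)+(wT,vT)$, so we need $(wT,vT)=((w\star v)T,T)$. Both sides vanish if $v$ and $w$ lie in different rows. Let $w\in\TT_{lk}$ and $v\in\TT_{lj}$, with $j\leq k$. Then $(wT,vT)=\sum_{i\leq j}(wT_{ki},vT_{ji})$. If $j=k$, polarizing (T2) turns each summand into $(w,v)|T_{ki}|^2$. If $j<k$, each summand equals $(T_{ki},(w^*v)T_{ji})$ by (T3), which holds trivially when $i=j$ or $k=l$. This proves \eqref{eq:closure}.

The nonconstant components of $\mathfrak{T}$ have a joint density proportional to
\[
e^{-|T|^2/2}\prod_{k\in[r]\text{ active}}T_{kk}^{\nu_k-1}.
\]
For $v\in\UU$, the vector field $T\mapsto vT$ leaves $T_{00}$ and the zero columns unchanged. It is triangular with respect to the rows, so its divergence in the remaining variables is
\[
\sum_{k=1}^rv_{kk}\Big(\mathbf{1}_{\{k\text{ active}\}}+\sum_{j<k,\ j\text{ active}}n_{kj}\Big).
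\]
The derivative of the log-density along the field is $\sum_{k\in[r]\text{ active}}(\nu_k-1)v_{kk}-(vT,T)$. The two expressions add up to $(m,v)-(vT,T)$. There is no boundary term at $T_{kk}=0$, because the corresponding component of the field is $v_{kk}T_{kk}$ and $\nu_k>0$. Integration by parts and \eqref{eq:closure} give
\[
\EE[(\mathfrak{B}-m,v)f(\mathfrak{B})]=\EE\big[(\mathfrak{B}+c_0,\Lambda_v\nabla f(\mathfrak{B}))\big]
\]
for all smooth $f$ whose gradient grows at most polynomially. This is the Stein identity, and $f=1$ gives the mean. Taking $f$ linear shows that the covariance of $(\mathfrak{B},v)$ and $(\mathfrak{B},w)$ is $(m+c_0,\Lambda_vw)$, which yields the remaining assertions.\qed

\subsection{Proof of Proposition~\ref{prop:characterization}}

Any affine matrix-valued function on $\R^n$ can be written as
\begin{equation}\label{eq:L}
\langle v,\tau(x)w\rangle=\langle v,\tau(0)w\rangle+\langle L_vw,x\rangle,
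\end{equation}
where the matrix $L_v$ depends linearly on $v$.

\begin{lemma}\label{lem:cgf}
A centered random vector $X$ has the Stein kernel \eqref{eq:L} if and only if $\Phi(\theta)=\log\EE[e^{\langle\theta,X\rangle}]$ is finite near $0$ and satisfies there
\begin{equation}\label{eq:cgf}
D\Phi(\theta)[v-L_v\theta]=\langle v,\tau(0)\theta\rangle,\qquad v\in\R^n.
\end{equation}
In that case $\nabla\Phi$ is a rational function near $0$. An affine Stein kernel and the mean determine an integrable law.
\end{lemma}

\begin{proof}
Assume \eqref{eq:kernel}. Let $\rho=(1+\|x\|_2^2)^{1/2}$ and $g(\rho)=(e^{-\varepsilon\rho}+\delta)^{-1}$, with $\varepsilon,\delta>0$, so that $0\leq g'\leq\varepsilon g$. Apply the $j$th coordinate of \eqref{eq:kernel} to $x_jg(\rho)/\rho$ and sum over $j$. Since $\tau$ grows at most linearly, there is a constant $C>0$, depending only on $\tau$, such that
\[
\EE[(\rho-1)g(\rho)]\leq C\,\EE[(1+\varepsilon\rho)g(\rho)],
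\]
where $\rho$ is evaluated at $X$. With $\varepsilon=1/(2C)$ and $R=2C+2$, this reads $\EE[(\rho-R)g(\rho)]\leq0$. Therefore $\EE[g(\rho)\mathbf{1}_{\{\rho\geq R+1\}}]\leq Re^{\varepsilon R}$. Letting $\delta\downarrow0$ gives $\EE[e^{\varepsilon\rho}]<\infty$. We may now take $f(x)=e^{\langle\theta,x\rangle}$ for small $\theta$, which gives \eqref{eq:cgf}.

Conversely, \eqref{eq:cgf} is \eqref{eq:kernel} for these exponentials. It extends to imaginary $\theta$ by analytic continuation, and then to $C_c^\infty$ by Fourier inversion. Finally, $v\mapsto v-L_v\theta$ is invertible for small $\theta$. Thus \eqref{eq:cgf} determines $\nabla\Phi$ near $0$ as a rational function, and so determines the law.
\end{proof}

The ``if'' part of Proposition~\ref{prop:characterization} is Proposition~\ref{prop:identity}. For the converse, define $\nu_1,\nu_2,\ldots$ successively by \eqref{eq:alpha}. If they are all nonnegative, then $Y\sim\BB(\TT,\nu)$ by Proposition~\ref{prop:identity} and Lemma~\ref{lem:cgf}. Suppose instead that $k$ is the first index with $\nu_k<0$.

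The rows $0,\ldots,k$ of $\TT$, together with $\R c_{k+1}$, form a triangular algebra $\TT'$ of rank $k$. Let $\UU'$ be its associated subspace. Since $\Lambda_vw\in\UU'\oplus\R c_0$ for $v,w\in\UU'$, the projection $Y'$ of $Y$ onto $\UU'$ has the kernel $\tau_{\TT'}$. Column $k$ of $\TT'$ has no off-diagonal block, so
\[
(v,\tau_{\TT'}(x+sc_k)w)=(v,\tau_{\TT'}(x)w)+2s\,v_{kk}w_{kk}.
\]
Let $\Gamma$ be an independent chi-square variable with $-\nu_k$ degrees of freedom. Its Stein kernel is $s\mapsto2s$. By the last display, $Y'+\Gamma c_k$ again has the kernel $\tau_{\TT'}$, and in its mean $\alpha_k$ is replaced by $\alpha_k-\nu_k$. Proposition~\ref{prop:identity} and Lemma~\ref{lem:cgf} give
\[
Y'+\Gamma c_k\sim\BB\big(\TT',(\nu_1,\ldots,\nu_{k-1},0)\big).
\]
Under the law on the right, \eqref{eq:components} recovers the active columns $j<k$ of $\mathfrak{T}$, one after another, from the columns $j<k$ of $\mathfrak{B}$. Hence $\mathfrak{B}_{kk}=\sum_{j<k}|\mathfrak{T}_{kj}|^2$ is almost surely a fixed measurable function of the other components. For $Y'+\Gamma c_k$, this relation has probability zero, because $\Gamma$ has no atoms and is independent of $Y'$. This contradiction completes the proof.\qed

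\subsection{Proof of Theorem~\ref{thm:main}}

Proposition~\ref{prop:identity} shows that (iii) implies (i). Under either (i) or (ii), the function $\Phi$ is finite near $0$. Both properties are affine invariants, so we may assume that $X\sim\mu$ has mean $0$ and covariance $I_n$. Then $\nabla\Phi(0)=0$ and $D^2\Phi(0)=I_n$, and any affine kernel has $\tau(0)=I_n$. Let
\[
\kappa(u,v,w)=D^3\Phi(0)[u,v,w]=\EE[\langle u,X\rangle\langle v,X\rangle\langle w,X\rangle].
\]

\medskip\noindent\textbf{Step 1: equivalence of (i) and (ii).}
Let $\Theta$ be the interior of the convex set $\{\Phi<\infty\}$. Let $\mathsf{G}$ be the group of invertible affine maps that preserve $\Theta$ and the Riemannian metric $D^2\Phi$ on it. It is closed in the affine group, and hence is a Lie group.

Let $g(\theta)=A\theta+b$ be invertible, with $b\in\Theta$, and let $X_b\sim\mu_b$. The cumulant generating function of $A^{\top}X_b$ is $\Phi\circ g-\Phi(b)$. By uniqueness of Laplace transforms,
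\begin{equation}\label{eq:local}
\Phi\circ g-\Phi\text{ is affine near }0
\iff A^{\top}X_b\text{ is a translate of }X\text{ in law}
\iff g\in\mathsf{G}.
\end{equation}
All tilts are nondegenerate, so (ii) says that the orbit $\mathsf{G}\cdot0$ contains a neighborhood of $0$. Integrating along flows and using \eqref{eq:local}, we see that the Lie algebra $\mathfrak{g}$ of $\mathsf{G}$ consists of the affine vector fields $\zeta$ for which $D\Phi(\theta)[\zeta(\theta)]$ is affine near $0$. This affine function must be $\langle\zeta(0),\theta\rangle$, as its value and gradient at $0$ show.

An orbit map has constant rank. By Sard's theorem, (ii) therefore holds if and only if $\zeta\mapsto\zeta(0)$ maps $\mathfrak{g}$ onto $\R^n$. A linear right inverse of this map is the same thing as a family of fields $\zeta_v(\theta)=v-L_v\theta$ satisfying \eqref{eq:cgf} with $\tau(0)=I_n$. By Lemma~\ref{lem:cgf}, (i) and (ii) are equivalent. We assume them from now on and prove (iii).

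\medskip\noindent\textbf{Step 2: choice of a triangular kernel.}
This step follows the method of \citep{Sh80,V63}. The orbit of $0$ under the identity component $\mathsf{G}^0$ is open. Since the group acts by isometries, the orbit contains a Riemannian ball of fixed radius around each of its points. It is therefore closed in $\Theta$, and so equals $\Theta$.

By Lemma~\ref{lem:cgf}, $D^2\Phi$ agrees near $0$ with a rational matrix function $H$. The invertible affine maps satisfying $A^{\top}H(A\theta+b)A=H(\theta)$ identically form a real algebraic subgroup of $\mathrm{GL}_{n+1}(\R)$. By \eqref{eq:local}, this subgroup agrees with $\mathsf{G}$ near the identity, so its identity component is $\mathsf{G}^0$. We use the following theorem \citep{V61}: \emph{the identity component of a real linear algebraic group is a product $\mathsf{T}\mathsf{K}$ of a compact subgroup $\mathsf{K}$ and a connected Lie subgroup $\mathsf{T}$ that is triangular in some real basis.}

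Averaging an orbit of $\mathsf{K}$ gives a fixed point in the convex set $\Theta$. After conjugating both factors within $\mathsf{G}^0$, we may assume that this point is $0$. Then $\mathsf{T}\cdot0=\Theta$, so evaluation at $0$ maps the Lie algebra $\mathfrak{t}$ of $\mathsf{T}$ onto $\R^n$. This map is also injective. Indeed, if the field $L\theta$ belongs to $\mathfrak{t}$, then $D\Phi(\theta)[L\theta]=0$, so $L$ is skew-symmetric. Its eigenvalues are real, and hence $L=0$.

Thus $\mathfrak{t}$ consists of fields $v-L_v\theta$, $v\in\R^n$, that satisfy \eqref{eq:cgf}. They define an affine Stein kernel of $X$, possibly different from the original one. By Gram--Schmidt, all $L_v$ are upper triangular in an orthonormal basis $e_1,\ldots,e_n$. Differentiating \eqref{eq:cgf} twice at $0$, and using that $\mathfrak{t}$ is closed under brackets, we obtain
\begin{equation}\label{eq:flat}
L_v+L_v^{\top}=\kappa(v,\cdot,\cdot),\qquad L_vL_w-L_wL_v=L_{[v,w]},\qquad\text{where }[v,w]=L_vw-L_wv.
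\end{equation}
By the symmetry of $\kappa$, we also have
\begin{equation}\label{eq:dual}
[v,w]=L_w^{\top}v-L_v^{\top}w.
\end{equation}
It follows that \eqref{eq:flat} remains true if we transpose all $L_v$ and reverse the order of the basis.

\medskip\noindent\textbf{Step 3: the third moments.}
Write $\kappa_{abc}=\kappa(e_a,e_b,e_c)$, $\gamma_a=\kappa_{aaa}$ and $L_a=L_{e_a}$. Then $(L_a)_{ij}=\kappa_{aij}$ for $i<j$, and $(L_a)_{ii}=\kappa_{aii}/2$. For $a<b$, we get
\begin{equation}\label{eq:bracket}
[e_a,e_b]=\tfrac12\kappa_{aab}\,e_a+\sum_{a<i<b}\kappa_{aib}\,e_i+\tfrac12\kappa_{abb}\,e_b.
\end{equation}
The $(a,b)$ entry of the relation $L_aL_b=L_bL_a+L_{[e_a,e_b]}$ is
\begin{equation}\label{eq:squares}
\tfrac12(\gamma_a\kappa_{abb}+\gamma_b\kappa_{aab})+\sum_{a<i<b}\kappa_{aai}\kappa_{ibb}
=\kappa_{aab}^2+\kappa_{abb}^2+2\sum_{a<i<b}\kappa_{aib}^2.
\end{equation}
Call $a$ a \emph{pivot} if $\gamma_a\neq0$. We claim that
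\begin{itemize}
\item[(P1)] if $a\neq b$, then $\kappa_{aab}\in\{0,\gamma_b/2\}$, and $\kappa_{aab}=0$ when $a$ is a pivot;
\item[(P2)] $\kappa_{aib}=0$ if $a,i,b$ are distinct and one of them is a pivot.
\end{itemize}
We use induction on the difference between the largest and smallest index. Fix $a<b$, and put $p=\kappa_{aab}$, $q=\kappa_{abb}$ and $z_i=\kappa_{aib}$ for $a<i<b$.

The matrix $L_{[e_a,e_b]}$ is a commutator of triangular matrices, so its diagonal vanishes. If $i$ is a pivot strictly between $a$ and $b$, its $(i,i)$ entry is $z_i\gamma_i/2$ by the induction hypothesis, and so $z_i=0$. If $i$ lies strictly between them and is not a pivot, then $\kappa_{aai}=\kappa_{ibb}=0$. The $(a,a)$ and $(b,b)$ entries therefore give
\begin{equation}\label{eq:pq}
p(\gamma_a+q)=0,\qquad q(\gamma_b+p)=0.
\end{equation}

Suppose that $a$ is a pivot. Then the sum on the left of \eqref{eq:squares} vanishes. If $p\neq0$, \eqref{eq:pq} gives $q=-\gamma_a$ and $p=-\gamma_b$, which makes the left-hand side of \eqref{eq:squares} negative. Hence $p=0$, $q\gamma_b=0$, and
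\begin{equation}\label{eq:q}
q^2+2\sum_{a<i<b}z_i^2=\tfrac12\gamma_aq.
\end{equation}
In particular, $0\leq q/\gamma_a\leq1/2$. For $a<i<b$, the induction hypothesis reduces the $(a,i)$ entry of $L_aL_b-L_bL_a=L_{[e_a,e_b]}$ to
\[
\tfrac12\gamma_az_i-\tfrac12\kappa_{aii}z_i=\kappa_{aii}z_i+\tfrac12qz_i.
\]
If $z_i\neq0$, then $q=\gamma_a-3\kappa_{aii}\in\{\gamma_a,-\gamma_a/2\}$, which is excluded. Thus all $z_i$ vanish, and \eqref{eq:q} gives $q\in\{0,\gamma_a/2\}$. This proves the claims when $a$ is a pivot. The case where $b$ is a pivot follows by reversing the basis.

Suppose that neither is a pivot. It remains to show that $p=q=0$. This follows from \eqref{eq:squares} if the sum on its left vanishes. Otherwise, there is a pivot $i$ between $a$ and $b$ with $\kappa_{aai}=\kappa_{ibb}=\gamma_i/2$. By \eqref{eq:bracket} and the induction hypothesis, $[e_a,e_i]=\gamma_ie_a/4$ and $[e_i,e_b]=\gamma_ie_b/4$. So $L_a$ and $L_b$ are multiples of commutators and have zero diagonal, whence $q=p=0$. This completes the induction.

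\medskip\noindent\textbf{Step 4: rows and columns.}
Let $\pi_1<\cdots<\pi_r$ be the pivots, and set
\[
c_k=4e_{\pi_k}/\gamma_{\pi_k},\qquad\alpha_k=8/\gamma_{\pi_k}^2,\qquad k\in[r].
\]
By (P1) and (P2), $L_{c_k}$ is diagonal. Its $a$th diagonal entry $\lambda_k(a)$ equals $2$ at $a=\pi_k$, equals $0$ at the other pivots, and belongs to $\{0,1\}$ elsewhere. If $a$ is not a pivot, \eqref{eq:bracket} gives $[c_k,e_a]=\sgn(a-\pi_k)\lambda_k(a)e_a$. Hence, by \eqref{eq:flat},
\begin{equation}\label{eq:weights}
(L_a)_{ib}\neq0\quad\Longrightarrow\quad\lambda_k(i)-\lambda_k(b)=\sgn(a-\pi_k)\lambda_k(a)\quad\text{for all }k\in[r].
\end{equation}
Suppose that $\lambda_k(a)=\lambda_l(a)=1$ with $k\neq l$. If $\pi_k$ and $\pi_l$ both exceed $a$, then \eqref{eq:weights} at the entry $(a,\pi_l)$ reads $1=-1$. If both are less than $a$, the entry $(\pi_l,a)$ gives the same contradiction.

Thus a nonpivot $a$ has at most one $k$ with $\pi_k>a$ and $\lambda_k(a)=1$; put $k=r+1$ if there is none. It has at most one $j$ with $\pi_j<a$ and $\lambda_j(a)=1$; put $j=0$ if there is none. We call $(k,j)$ the \emph{type} of $a$, and note that $j<k$.

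Now let $a<i<b$ and $\kappa_{aib}\neq0$. None of these indices is a pivot, so the sum on the left of \eqref{eq:squares} is nonzero. Therefore $a$ has a type $(k,j)$ and $b$ has a type $(l,k)$, with the same $k\in[r]$. By \eqref{eq:weights}, $\lambda_h(i)=\mathbf{1}_{\{h=j\}}+\mathbf{1}_{\{h=l\}}$ for $h\in[r]$. Also, $\pi_j<i<\pi_l$ whenever these pivots exist. We conclude that
\begin{equation}\label{eq:types}
a,\ i,\ b\ \text{ have the respective types }\ (k,j),\ (l,j),\ (l,k),\qquad j<k<l.
\end{equation}

\medskip\noindent\textbf{Step 5: the algebra.}
For $j<k$, let $\TT_{kj}$ be the span of the $e_a$ of type $(k,j)$. These spaces and $c_1,\ldots,c_r$ span $\UU=\R^n$. Adjoin $c_0$ and $c_{r+1}$ to obtain $\TT$. Define a new inner product by making the blocks orthogonal, the $c_k$ unit vectors, and $(v,v')=\langle v,v'\rangle/\alpha_j$ on $\TT_{kj}$ for $j<k$, where $\alpha_0=1$. Define a product with the pattern \eqref{eq:pattern} by
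\[
\langle wv,u\rangle=\kappa(v,u,w),\qquad v\in\TT_{kj},\quad u\in\TT_{lj},\quad w\in\TT_{lk},\quad j<k<l.
\]
The operations $w^*u$, $\star$ and $\Lambda$ are now defined, although (T1)--(T3) have yet to be checked.

Properties (P1), (P2) and \eqref{eq:types} locate all nonzero entries of $\kappa$, and hence of the matrices $L_v$. With $v,u,w$ as above and $v'\in\TT_{kj}$, they give
\begin{gather*}
L_{c_k}c_k=2c_k,\qquad L_{c_k}v=L_{c_j}v=v,\qquad L_vc_k=2v,\qquad L_vv'=(v,v')c_j,\\
L_vw=wv,\qquad L_uw=L_wu=w^*u.
\end{gather*}
The first line applies to every off-diagonal block, each formula being retained only if the element $c_k$ or $c_j$ in it has its index in $[r]$. All other pairs of blocks give zero. With $m=\sum_{k=1}^r\alpha_kc_k$, comparison with \eqref{eq:Lambda} shows that
\[
L_vw=\Pi\Lambda_vw,\qquad\langle v,w\rangle=(m+c_0,\Lambda_vw),\qquad v,w\in\UU.
\]
Define an invertible affine map $x\mapsto y$ by $(y-m,u)=\langle x,u\rangle$ for $u\in\UU$. Then
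\begin{equation}\label{eq:change}
\langle v,w\rangle+\langle L_vw,x\rangle=(y+c_0,\Lambda_vw).
\end{equation}
Consequently, the image $Y$ of $X$ has mean $m$ and the Stein kernel \eqref{eq:canonical}.

Identify $w\in\UU\oplus\R c_0$ with the affine function $x\mapsto(y+c_0,w)$. By \eqref{eq:change}, $\Lambda_v$ is differentiation along the field $\xi_v(x)=v+L_v^{\top}x$. By \eqref{eq:flat} and \eqref{eq:dual}, the bracket of $\xi_v$ and $\xi_w$ is $\xi_{[v,w]}$. For $v\in\TT_{kj}$ and $w\in\TT_{lk}$ with $j<k<l$, we have $[v,w]=wv$, and so
\begin{equation}\label{eq:commutation}
\Lambda_v\Lambda_wz-\Lambda_w\Lambda_vz=\Lambda_{wv}z,\qquad z\in\UU.
\end{equation}
Three choices of $z$ give the axioms.
\begin{itemize}
\item For $z\in\TT_{hl}$ with $h>l$, \eqref{eq:commutation} reads $(zw)v=z(wv)$, which is (T1).
\item For $z=w$, it reads $2|w|^2v-w^*(wv)=w^*(wv)$. Pairing with $v$ gives (T2).
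\item For $z\in\TT_{lh}$ with $k<h<l$, it reads $(z^*w)v=z^*(wv)$, which is (T3).
\end{itemize}
The cases of (T1) and (T2) with a diagonal factor follow from \eqref{eq:pattern}. Thus $\TT$ is a triangular algebra. By Proposition~\ref{prop:characterization}, $Y$ has a Bartlett distribution, which proves (iii).\qed

\subsection{Proof of Theorem~\ref{thm:solution}}

We need two estimates. Below, $C_n$ denotes constants that depend only on $n$.

\begin{lemma}\label{lem:monotone}
For $\omega\in\UU$, the function $\psi_\omega(s)=\EE[e^{\ii s(\omega,\mathfrak{B})}]$ has no real zeros, and its modulus is nonincreasing on $[0,\infty)$.
\end{lemma}

\begin{proof}
The variable $(\omega,\mathfrak{B})=\sum_j(\omega\mathfrak{T}c_j,\mathfrak{T}c_j)$ is a sum of independent quadratic forms, one for each active column. It suffices to treat one of them. After a rotation of its normal variables $G_i$, it has the form $at^2+\sum_i(2b_itG_i+\eta_iG_i^2)$, where $t=\mathfrak{T}_{jj}$. Its characteristic function is
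\[
\prod_i(1-2\ii s\eta_i)^{-1/2}\ \EE\big[e^{-t^2(\delta(s)-1)/2}\big],\qquad
\delta(s)=1-2\ii sa+\sum_i\frac{4s^2b_i^2}{1-2\ii s\eta_i}.
\]
The product has nonincreasing modulus, and $\operatorname{Re}\delta\geq1$ is nondecreasing. This settles the case $j=0$, in which $t=1$.

For $j\geq1$, the expectation is $\delta(s)^{-\nu_j/2}$. Let $\beta_i$ be the eigenvalues of the quadratic form in all its variables. The Schur complement formula gives
\[
|\delta(s)|^2=\prod_i(1+4s^2\beta_i^2)\Big/\prod_i(1+4s^2\eta_i^2).
\]
By interlacing, we may order the eigenvalues so that $\beta_{i-1}\leq\eta_i\leq\beta_i$. Match $\eta_i$ with $\beta_{i-1}$ if $\eta_i<0$, and with $\beta_i$ otherwise. The matching is injective and does not decrease absolute values. Each matched ratio, and hence $|\delta|$, is nondecreasing.
\end{proof}

\begin{lemma}\label{lem:inverse}
Let $\omega\in\UU$. The map $v\mapsto w=v-\ii\Pi\Lambda_v\omega$ is invertible on the complexification of $\UU$, and $|v|\leq C_n(1+|\omega|)|w|$.
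\end{lemma}

\begin{proof}
Choose an orthonormal basis of $\TT$ adapted to the blocks and ordered by rows, starting with $c_0$. Left multiplication by $v$ has a lower triangular matrix $\ell(v)$ of size $n+2$. By \eqref{eq:pattern} and (T2), $|v|\leq\|\ell(v)\|_F\leq C_n|v|$. Put $S(v)=\ell(v)+\ell(v)^{\top}$; transposes are taken without complex conjugation. Identity \eqref{eq:closure} says that
\[
S(\Lambda_v\omega)=S(\omega)\ell(v)+\ell(v)^{\top}S(\omega).
\]
Also, $S(c_0)=2E$, where $E$ is the projection onto the first basis vector. With $M=I-\ii S(\omega)$, it follows that
\[
M\ell(v)+\ell(v)^{\top}M=S(w)+\beta E
\]
for some scalar $\beta$.

Each trailing principal submatrix $M_p$, formed by the indices at least $p$, is invertible with $\|M_p^{-1}\|_2\leq1$. Hence $M=R^{\top}R$ for an invertible complex lower triangular matrix $R$. If $y_p$ are the columns of $R^{-1}$, then $\sum_{i\geq p}y_iy_i^{\top}$ is $M_p^{-1}$ bordered by zeros. Taking differences gives $\|y_p\|_2^2\leq2$. Thus $\|R^{-1}\|_2\leq C_n$, and $R=R^{-\top}M$ gives $\|R\|_2\leq C_n(1+|\omega|)$.

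The matrix $Z=R\,\ell(v)R^{-1}$ is lower triangular, with $Z_{11}=v_{00}=0$ and
\[
Z+Z^{\top}=R^{-\top}S(w)R^{-1}+\beta R_{11}^{-2}E.
\]
The last term affects only the $(1,1)$ entry, so $\|Z\|_F\leq C_n|w|$. The estimate follows from $\ell(v)=R^{-1}ZR$, and it implies invertibility.
\end{proof}

Fix $\omega\in\UU$. For $s\in[0,1]$, let $v_s$ solve $v_s-\ii s\Pi\Lambda_{v_s}\omega=\ii\omega$. By Lemma~\ref{lem:inverse}, $|v_s|\leq C_n(1+|\omega|)^2$. By \eqref{eq:canonical}, extended complex bilinearly,
\[
\mathcal{A}\big(v_se^{\ii s(\omega,\cdot)}\big)(x)=\{b_s-\ii(\omega,x)\}e^{\ii s(\omega,x)}
\]
for a number $b_s$ that does not depend on $x$. The expectation at $x=\mathfrak{B}$ vanishes by Proposition~\ref{prop:identity}, so $b_s=\psi_\omega'(s)/\psi_\omega(s)$. The right-hand side is therefore $-\psi_\omega(s)\,\partial_s\{e^{\ii s(\omega,x)}/\psi_\omega(s)\}$. Hence the vector field
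\[
F_\omega(x)=-\int_0^1\frac{\psi_\omega(1)}{\psi_\omega(s)}\,v_s\,e^{\ii s(\omega,x)}\,\rd s
\]
satisfies $\mathcal{A}F_\omega(x)=e^{\ii(\omega,x)}-\psi_\omega(1)$. By Lemma~\ref{lem:monotone}, $\|D^pF_\omega(x)\|\leq C_n(1+|\omega|)^{p+2}$ for all $p\geq0$.

Set $F_h=\operatorname{Re}\int F_\omega\,\widehat h(\rd\omega)$. Dominated convergence gives \eqref{eq:Stein.equation} and \eqref{eq:factors}. Finally, the Stein identity of $W$, applied to the components of $F_h$, gives
\[
\EE[\mathcal{A}F_h(W)]=\EE\big[\langle\tau_{\TT}(W)-\tau_W(W),DF_h(W)\rangle_F\big]-\big(\EE[W]-m,\EE[F_h(W)]\big),
\]
and \eqref{eq:comparison} follows.\qed

\subsection{Proof of Proposition~\ref{prop:normal}}

If $X$ is centered with identity covariance and Stein kernel $\tau$, and $Z$ is standard normal, then $d_{\mathrm{W},2}(X,Z)^2\leq\EE\|\tau(X)-I\|_F^2$; see \citep[Proposition~3.1]{LNP15} or \citep[Eq.~(8)]{M22}. No density is needed: for $Z$ independent of $X$, one can apply the inequality to $X_\varepsilon=\sqrt{1-\varepsilon}\,X+\sqrt\varepsilon\,Z$, which has the kernel $\EE[(1-\varepsilon)\tau(X)+\varepsilon I\mid X_\varepsilon]$, and let $\varepsilon\downarrow0$.

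Take an orthonormal basis of $\UU$ adapted to the blocks. By Proposition~\ref{prop:identity}, the standardized canonical kernel has mean $I$, and its $(v,w)$ entry has variance
\[
\frac{\Var\{(\mathfrak{B},\Lambda_vw)\}}{\Var\{(\mathfrak{B},v)\}\,\Var\{(\mathfrak{B},w)\}}.
\]
We group the nonzero terms by an index $k\in[r]$.
\begin{itemize}
\item The pair $v=w=c_k$ contributes $2/\alpha_k$.
\item The pairs with $v=c_k$ and $w$ off-diagonal in row or column $k$ contribute $(a_k+b_k)/(2\alpha_k)$.
\item The pairs with $w=c_k$ and $v$ off-diagonal in row $k$ contribute $2a_k/\alpha_k$.
\item The pairs with $v=w$ off-diagonal in column $k$ contribute $2b_k/\alpha_k$.
\item The pairs $v\in\TT_{kj}$, $w\in\TT_{lk}$, with $j<k<l$, contribute $a_kb_k/\alpha_k$, by (T2).
\item The pairs $v\in\TT_{lj}$, $w\in\TT_{lk}$, with $j<k<l$, and their transposes contribute $2a_kb_k/\alpha_k$. Indeed, for a unit vector $w$, (T2) shows that the sum of $|w^*v|^2$ over a basis of $\TT_{lj}$ is $n_{kj}$.
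\end{itemize}
The total is $\sum_{k=1}^r\{2+\tfrac52(a_k+b_k)+3a_kb_k\}/\alpha_k$, which is at most the right-hand side of \eqref{eq:normal}.\qed

\end{document}
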